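\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\FV}{\mathrm{FrontVer}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{FrontVer: Tree Speculative Decoding within a Tight\\ Logarithmic Factor of the Global Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier for tree speculative decoding should accept as many draft tokens as possible without changing the target distribution. UniVer (Weng, Hu and Yairi, 2026) is optimal for one layer at a time, given a prefix acceptance probability, but it does not reach the global optimum, which may depend on target probabilities outside the draft tree. We determine, up to a constant factor, how close one can come to that optimum without those probabilities. Our verifier, FrontVer, scales all unresolved branches by a single running maximum. It is lossless and runs in linear time. On every tree of depth $D$ drafted as in UniVer, whatever its width or shape, its expected acceptance length is within a factor $20+10\ln D$ of the global optimum. The factor is constant when the optimum is proportional to $D$. We prove that every verifier restricted to on-tree probabilities can lose a factor $\Omega(\log D)$, and that conditional optimality, hence UniVer, can cost a factor $\Omega(\sqrt D)$. We also construct a linear-time verifier that accepts every prefix at least as often as UniVer on every instance.
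\end{abstract}

\section{Introduction}

A Large Language Model (LLM) normally spends one forward pass on each generated token. Speculative decoding~\cite{leviathan,chen} obtains several tokens from one pass: a cheap model drafts a tree of continuations, the target model scores the whole tree, and a verifier keeps one path and appends one token. The verifier must reproduce the target distribution exactly. Subject to this requirement, it should keep as long a path as it can.

Two special cases are well understood. For a single layer of candidates, verification is an Optimal Transport (OT) problem~\cite{spectr}, which has a closed-form solution under Greedy drafting~\cite{hu}. For a single chain, Block Verification is optimal~\cite{block,gbv}. Weng, Hu and Yairi~\cite{univer} combine the two in UniVer. They prove that it is \emph{conditionally} optimal: once the acceptance probability of a node is fixed, no locally lossless rule accepts its children more often. They also give an example in which UniVer misses the \emph{global} joint-OT optimum, and they leave open how to build a better verifier at an affordable cost.

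We therefore ask: \emph{How much of the global optimum can an efficient verifier guarantee on a branching tree?} Branches compete for one unit of probability, and the best way to divide it depends on continuations that were never drafted. UniVer resolves this competition by priority, which can leave almost nothing for a valuable branch. We instead scale all unresolved branches by the same factor whenever their total demand exceeds one. Each path then loses only in proportion to the congestion along it. The main step of our analysis shows that \emph{no} lossless verifier can often accept a congested path, when congestion is measured by that verifier's own acceptance probabilities: this quantity has an exponential tail on every tree.

We make the following contributions.
\begin{itemize}
\item \textbf{A Global Guarantee.} FrontVer reads the same probabilities as UniVer and has the same asymptotic cost. It is within a factor $20+10\ln D$ of the best lossless verifier with complete knowledge of both models. The factor does not depend on the width of the tree or on the vocabulary. The result also covers i.i.d.\ multi-path drafts.
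\item \textbf{Matching Limits.} On complete binary trees, a loss of $\Omega(\log D)$ is unavoidable without off-tree information. Every verifier that is conditionally optimal at the root can lose $\Omega(\sqrt D)$, both against the optimum and against FrontVer.
\item \textbf{An Improvement on Every Instance.} A second verifier, UniVer$^+$, extends the over-unity weights suggested in~\cite[Appendix~C]{univer} to arbitrary tree shapes. It dominates UniVer prefix by prefix.
\end{itemize}

\section{Preliminaries}

\subsection{Draft Trees and the Global Optimum}

Nodes are strings over a finite vocabulary $\Sigma$, and the root $r$ is the empty string. We write $u\preceq v$ if $u$ is a prefix of $v$, and $u\prec v$ if it is a proper prefix. The target and draft models are $\M_b$ and $\M_s$. Let $P(v)$ be the probability that the target generates the prefix $v$. The total mass of a measure $\mu$ is $|\mu|$, and $0/0=0$.

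\paragraph{Drafters.}
A \emph{slot drafter} of depth $D$ gives each string $v$ with $|v|<D$ an ordered, possibly empty, list of slots. Slot $i$ has a distribution $q_{v,i}$ with support $\Sigma_{v,i}$, and the supports at one node are disjoint. Starting from $r$, each slot of each drafted node $v$ independently draws a token $x$ and adds the child $vx$ to the tree $T$. Put $Q(v)=\Pr[v\in T]$ and $\U=\{v:Q(v)>0\}$, so that $Q(vx)=Q(v)q_{v,i}(x)$ for $x\in\Sigma_{v,i}$.

The \emph{Greedy drafter} of~\cite{hu,univer} is a slot drafter, for any tree shape. At a node with $m$ children, the first $m-1$ slots are point masses on the set $H_v$ of the top $m-1$ tokens of $\M_s(\cdot\mid v)$. The last slot draws from $q_v=\M_s^\neg(\cdot\mid v)$, the draft distribution conditioned to avoid $H_v$.

\paragraph{Verifiers.}
A verifier $\mathscr A$ outputs a pair $(V,y)$ consisting of a node $V\in T$ and a token $y$. Its acceptance length is $N_{\mathscr A}=|V|$, and it accepts a prefix $v$ with probability $A_{\mathscr A}(v)=\Pr[v\preceq V]$. Probabilities include the randomness of $T$. Extend $Vy$ to a string $Y$ of length $D+1$ by sampling from $\M_b$. As in~\cite{block,univer}, the verifier is \emph{lossless} if $Y$ has the target law.

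\paragraph{Global Optimum.}
The global joint-OT optimum $\OPT$ is the maximum of $\E N_{\mathscr B}$ over all lossless verifiers $\mathscr B$, which may know both models completely and use unlimited computation. A verifier is \emph{on-tree} if it depends on the target only through the rows $\M_b(\cdot\mid v)$ with $v\in T$. These are the rows supplied by the forward pass. A lossless on-tree verifier must be lossless for every target.

\subsection{UniVer and Conditional Optimality}

UniVer assigns each node a number $\tilde p_v\in[0,1]$, starting from $\tilde p_r=1$. Let $v$ have child tokens $\mathcal C(v)=\{x_1,\dots,x_m\}$, where $X=x_m$ is the sampled one. Define $d_v(x)=[\tilde p_v\M_b(x\mid v)-q_v(x)]_+$ and $Z_v=1-\tilde p_v+\sum_x d_v(x)$. The allocation is
\begin{align}
p_v(X)&=\min\Bigl\{1,\frac{\tilde p_v\M_b(X\mid v)}{q_v(X)}\Bigr\},
& p_v(x)&=\frac{d_v(x)\,(1-p_v(X))}{Z_v}\quad(x\ne X),\label{eq:uni}\\
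\tilde p_{vx_j}&=\frac{p_v(x_j)}{1-\sum_{i<j}p_v(x_i)},
& \tilde p^{\rm res}_v&=\frac{\sum_{x\notin\mathcal C(v)}p_v(x)}{1-\sum_{i\le m}p_v(x_i)}.\label{eq:hazard}
\end{align}
Nodes are tested in post-order until one succeeds. A leaf succeeds with probability $\tilde p_v$ and appends a target sample. An internal node succeeds with probability $\tilde p_v^{\rm res}$ and appends $x\notin\mathcal C(v)$ with probability proportional to $p_v(x)$. By~\cite[Theorem~5]{univer}, the conditional acceptance rate of the children is $\alpha_v^*(\tilde p_v)$, where
\begin{equation}\label{eq:alpha}
\alpha_v^*(w)=w\,\M_b(H_v\mid v)+\sum_{x}\min\{w\,\M_b(x\mid v),\,q_v(x)\},
\end{equation}
and this is the maximum over allocations satisfying $\E[p_v(x)\mid\tilde p_v]=\tilde p_v\M_b(x\mid v)$ for all $x$.

\section{Method}

\subsection{Overview}

\paragraph{Allocation Phase: One Scale for All Branches.}
FrontVer reads the tree in pre-order and keeps mass on a \emph{frontier} of unresolved outputs. Each output asks for its importance weight. All requests are divided by the largest total request seen so far, so the frontier never holds more than unit mass. The mass that a step removes in expectation is recorded as a residual.

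\paragraph{Decision Phase: A Backward Scan.}
The residuals are tested from last to first, and the output is drawn from the first one that succeeds. On a chain, the two phases reduce to Block Verification~\cite{block}.

\subsection{FrontVer Algorithm}

\paragraph{Loads.}
Let $L(v)=P(v)/Q(v)$. The \emph{pending load} $B(v)$ collects the slots to the right of the path to $v$, and $W(v)$ is the total load:
\begin{equation}\label{eq:load}
\begin{gathered}
B(r)=0,\qquad B(vx)=B(v)+L(v)\sum_{j>i}\M_b(\Sigma_{v,j}\mid v)\quad(x\in\Sigma_{v,i}),\\
W(v)=L(v)+B(v).
\end{gathered}
\end{equation}
List $T$ in pre-order as $v_0=r,v_1,\dots,v_n$, and put $G_t=G(v_t)=\max_{k\le t}W(v_k)\geq 1$. The frontier $F_t$ consists of all pairs $(v_t,x)$, together with the pairs $(u,x)$ such that $u\prec v_t$ and $x$ belongs to a slot of $u$ later than the one leading to $v_t$. It carries the measure
\begin{equation}\label{eq:mu}
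\mu_t(u,x)=\frac{L(u)\M_b(x\mid u)}{G_t},\qquad\text{so that}\qquad |\mu_t|=\frac{W(v_t)}{G_t}\le1.
\end{equation}

\paragraph{Residuals.}
Suppose that $v_t$ was drawn in slot $i$ of node $z$. The load $B(v_t)$ does not depend on which token was drawn. Had the token been $x\in\Sigma_{z,i}$, the scale would have been $G_t^x=\max\{G_{t-1},L(zx)+B(v_t)\}$. For $(u,x)\in F_{t-1}$ define
\begin{align}
\kappa_t(u,x)&=\begin{cases}
1/G_t^x & \text{if $u=z$ and $x\in\Sigma_{z,i}$},\\
\sum_{x'\in\Sigma_{z,i}}q_{z,i}(x')/G_t^{x'} & \text{if $(u,x)\in F_t$},\\
0&\text{otherwise},
\end{cases}\label{eq:kappa}\\
\rho_t(u,x)&=L(u)\M_b(x\mid u)\bigl(1/G_{t-1}-\kappa_t(u,x)\bigr)\ \ge 0.\label{eq:rho}
\end{align}
The last residual is $\rho_{n+1}=\mu_n$. Summing \eqref{eq:rho} over $F_{t-1}$ gives
\begin{equation}\label{eq:rhomass}
|\rho_t|=|\mu_{t-1}|-\sum_{x\in\Sigma_{z,i}}q_{z,i}(x)\,\frac{L(zx)+B(v_t)}{G_t^x}\qquad(1\le t\le n).
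\end{equation}

\begin{algorithm}[ht]
\caption{FrontVer}\label{alg:front}
\begin{algorithmic}[1]
\Require Draft tree $T$, with target and draft rows at its nodes
\State // \textbf{Allocation Phase}
\State Compute $L,B,W,G$ in pre-order
\State Compute all $|\rho_t|$ in parallel by Eq.~\eqref{eq:rhomass}, with $|\rho_{n+1}|=|\mu_n|$
\State // \textbf{Decision Phase}
\For{$t=n+1$ down to $1$}
\State $\beta_t\gets|\rho_t|\,/\,(1-|\mu_{t-1}|+|\rho_t|)$
\State With probability $\beta_t$, \Return $(V,y)\sim\rho_t/|\rho_t|$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:front} is on-tree, because $L(zx)$ involves only the rows at $z$ and its ancestors. Only the selected residual has to be written out. The total cost is $O(|T||\Sigma|)$ arithmetic operations, which is linear in the input size.

\subsection{UniVer$^+$ Algorithm}

Our second verifier applies to Greedy drafters and keeps all the quantities in \eqref{eq:uni}--\eqref{eq:hazard}. It maintains the \emph{reach} $R$, the probability mass not yet assigned, and a standby output $o$ representing the assigned mass $1-R$. When the ratio in \eqref{eq:uni} exceeds one, the sampled child borrows mass from the standby output. The loan is repaid on those trees where the same token is not drafted and would have been emitted as a residual token.

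\begin{algorithm}[ht]
\caption{UniVer$^+$}\label{alg:plus}
\begin{algorithmic}[1]
\State $R\gets1$; $o\gets(r,y)$ for an arbitrary token $y$; \Call{Visit}{$r$}; \Return $o$
\Procedure{Settle}{$\beta,o'$}
\State With probability $R\beta/(1-R+R\beta)$, set $o\gets o'$
\State $R\gets R(1-\beta)$
\EndProcedure
\Procedure{Visit}{$v$}
\State $(R_v,o_v)\gets(R,o)$
\If{$v$ is a leaf}
\State Draw $y\sim\M_b(\cdot\mid v)$; \Call{Settle}{$\tilde p_v,(v,y)$}; \Return
\EndIf
\State $\gamma_v(x)\gets\min\{R_vd_v(x),\,(1-R_v)q_v(x)\}$ for all $x\in\Sigma$
\State $R\gets R_v+\gamma_v(X)/q_v(X)$, where $X$ is the token sampled at $v$ \Comment{Borrow}
\State Call \textsc{Visit} on the children of $v$ in order
\If{$\tilde p_v^{\rm res}>0$}
\State Draw $x\notin\mathcal C(v)$ with probability proportional to $p_v(x)$; set $o'\gets(v,x)$
\State With probability $\gamma_v(x)/(R_vd_v(x))$, set $o'\gets o_v$ \Comment{Repay}
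\State \Call{Settle}{$\tilde p_v^{\rm res},o'$}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:plus} is also on-tree and uses $O(|T||\Sigma|)$ operations. If every $\gamma_v$ is replaced by zero, its output has the same law as that of UniVer.

\section{Theoretical Guarantees}

We prove three groups of results. All proofs are in Appendix~\ref{app:proofs}.
\begin{itemize}
\item \textbf{Losslessness and Global Near-Optimality.} FrontVer competes with every lossless verifier.
\item \textbf{Tightness.} The logarithmic factor is necessary, and conditionally optimal verifiers cannot achieve it.
\item \textbf{Superiority over UniVer.} UniVer$^+$ is at least as good as UniVer on every prefix.
\end{itemize}

\begin{theorem}[Losslessness]\label{thm:lossless}
For every slot drafter and every target, FrontVer is lossless, and
\begin{equation}\label{eq:exact}
A_{\FV}(v)=P(v)\,\E\bigl[1/G(v)\bigm| v\in T\bigr]\qquad\text{for all }v\in\U.
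\end{equation}
\end{theorem}

The main theorem applies to any nonnegative reward on accepted prefixes. For $g:\U\to[0,\infty)$ with $g(r)=0$, let $\Phi_{\mathscr A}=\sum_{u\preceq V}g(u)$ be the reward collected by $\mathscr A$. FrontVer does not need to know $g$.

\begin{theorem}[Global Near-Optimality]\label{thm:main}
Fix any slot drafter, target and reward $g$. For every lossless verifier $\mathscr B$ with $\E\Phi_{\mathscr B}>0$,
\begin{equation}\label{eq:main}
\E\Phi_{\FV}\ \ge\ \frac{\E\Phi_{\mathscr B}}{20+10\ln\chi},
\qquad\text{where}\quad
\chi=\Pr[N_{\mathscr B}\ge1]\,\frac{\E[\Phi_{\mathscr B}^2]}{(\E\Phi_{\mathscr B})^2}\ge 1.
\end{equation}
In particular,
\begin{equation}\label{eq:length}
\E N_{\FV}\ \ge\ \frac{\OPT}{20+10\ln\bigl(D/\max\{1,\OPT\}\bigr)}\ \ge\ \frac{\OPT}{20+10\ln D}.
\end{equation}
Moreover, if some lossless verifier accepts at least $d\ge1$ tokens with probability $s>0$, then
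\begin{equation}\label{eq:depth}
\Pr[N_{\FV}\ge d]\ \ge\ \frac{s}{20+10\ln(1/s)}.
\end{equation}
\end{theorem}

\paragraph{Remark.}
The depth does not appear in the bounds \eqref{eq:main} and \eqref{eq:depth}. For example, if the standard deviation of $N_{\mathscr B}$ is at most its mean, then $\chi\le2$ and FrontVer is within an absolute constant factor of $\mathscr B$, however large the tree is.

\begin{corollary}[I.i.d.\ Drafts]\label{cor:iid}
Suppose that every node $v$ at depth $k<D$ draws $m_k\ge1$ children i.i.d.\ from $\M_s(\cdot\mid v)$, and that duplicates are kept and expanded independently. Then there is a lossless on-tree verifier satisfying \eqref{eq:main}--\eqref{eq:depth}. This includes $K$ independent draft paths, for any $K$.
\end{corollary}

\begin{corollary}[Exact Optimality]\label{cor:exact}
For a Greedy drafter whose deterministic children are all leaves, FrontVer maximizes $A(v)$ over all lossless verifiers, simultaneously for all $v$.
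\end{corollary}

Corollary~\ref{cor:exact} covers the gap example of~\cite{univer}, which we work through in Appendix~\ref{app:example}. On complete trees, the order of \eqref{eq:length} cannot be improved.

\begin{theorem}[Tightness]\label{thm:lower}
Let $m\ge2$ and $h\ge1$ be integers, and let $D\ge h^24^h$. There is a Greedy drafter on the complete $m$-ary tree of depth $D$, with $|\Sigma|=m+2$, such that every lossless on-tree verifier $\mathscr A$ has a target for which
\[
\OPT\ge4^{-h}D\qquad\text{and}\qquad \E N_{\mathscr A}\le\frac6h\,\OPT .
\]
\end{theorem}

Taking $h$ as large as possible shows that the best worst-case ratio of an on-tree verifier on complete $m$-ary trees is $\Theta(1/\log D)$. Since $\ln(D/\OPT)\le h\ln4$ in these instances, the dependence on $D/\OPT$ in \eqref{eq:length} also has the right order.

\begin{theorem}[The Cost of Conditional Optimality]\label{thm:cost}
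For all $m,D\ge2$, there are a target and a Greedy drafter on the complete $m$-ary tree of depth $D$ such that $\E N_{\FV}\ge\sqrt D/2$, whereas $\E N_{\mathscr A}\le2$ for every lossless verifier with $\Pr[N_{\mathscr A}\ge1]=\alpha_r^*(1)$. This includes UniVer and the Greedy method of~\cite{hu}.
\end{theorem}

\begin{theorem}[Superiority over UniVer]\label{thm:plus}
For every Greedy drafter and every target, UniVer$^+$ is lossless and
\[
A_{\mathrm{UniVer}^+}(v)\ge A_{\mathrm{UniVer}}(v)\qquad\text{for all }v\in\U.
\]
It accepts a child of an internal node $v$ with probability $\E[\one_{v\in T}\,\alpha_v^*(R_v\tilde p_v)]$.
\end{theorem}

\paragraph{Remark.}
With the same reach, UniVer obtains $R_v\alpha_v^*(\tilde p_v)$. Thus UniVer$^+$ raises the cap on each sampled token from $R_vq_v(x)$ to $q_v(x)$. The gain is strict in Appendix~\ref{app:example}.

The two verifiers can be combined. Run FrontVer with probability $\varepsilon$ and UniVer$^+$ otherwise. The result is lossless, accepts every prefix at least $1-\varepsilon$ times as often as UniVer, and is within a factor $(20+10\ln D)/\varepsilon$ of $\OPT$. Some loss against UniVer is necessary here: a verifier that dominates it on every prefix is optimal at the root, so Theorem~\ref{thm:cost} applies.

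\section{Related Work}

\textbf{Multi-Draft Verification.}
The OT view of a single step originates in SpecTr~\cite{spectr} and is developed in~\cite{khisti,hu}. QuotaAccept~\cite{quota} is optimal among sequential rules for i.i.d.\ candidates at one node. These optimality results concern a single layer.

\textbf{Multi-Step Verification.}
FrontVer takes its running maximum and backward scan from Block Verification~\cite{block}, and applies them to the load of a whole frontier. Traversal Verification~\cite{traversal} and UniVer~\cite{univer} extend Block Verification by testing branches in order. Layer Verification~\cite{layer} coordinates mass across the nodes of each layer. SpecTr-GBV~\cite{spectrgbv} studies optimality within conditionally independent couplings and modifies the target between rounds.

\textbf{The Global Optimum.}
Besides~\cite{univer}, the closest work is that of Thomas, Hidary and Pal~\cite{gbv}. They characterize the complete-information optimum for i.i.d.\ paths by a linear program, observe that off-path probabilities can help, and propose a greedy on-path rule. Our Lemma~\ref{lem:constraints} is the necessary direction of their characterization, restated for slot drafters. We know of no earlier efficient verifier with a logarithmic guarantee that is uniform over widths.

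\textbf{Probabilistic Tools.}
Hitting probabilities of random subtrees are the subject of Lyons' capacity theorem~\cite{lyons}. Lemma~\ref{lem:max} uses a left-to-right exploration in the spirit of the proof by Benjamini, Pemantle and Peres~\cite{bpp}. Lemma~\ref{lem:tail} follows the stopping-time iteration of John and Nirenberg~\cite{jn}. Theorem~\ref{thm:lower} uses the classical $O(1/h)$ survival probability of a critical branching process.

\section{Conclusion}

We replaced a one-layer optimality guarantee by a comparison with every lossless verifier on the whole tree. On-tree probabilities and linear time suffice for a $1/O(\log D)$ fraction of the global optimum, and no amount of computation improves this order. We also showed that UniVer can be improved on all prefixes at once, at the same asymptotic cost.

\paragraph{Limitations and Future Work.}
This paper reports no experiments. The constants in Theorem~\ref{thm:main} are not optimized and say little at depths such as $D=5$, where Theorem~\ref{thm:plus} is the relevant guarantee. FrontVer alone can be worse than UniVer on a particular instance. Our analysis needs independent slots, so it does not cover general sampling without replacement or pruning across branches. Like~\cite{univer}, we require each round to be lossless by itself. The sharp constant in \eqref{eq:length} remains open.

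\appendix

\section{A Worked Two-Layer Example}\label{app:example}

We use the instance of~\cite[Appendix~C]{univer}, with $\Sigma=\{a,b,c\}$. The root and its sampled child each have a deterministic leaf child $a$ and a child sampled uniformly from $\{b,c\}$. The target rows are $(0.6,0.2,0.2)$ at $r$, $(0.05,0.05,0.9)$ at $b$, and $(0.5,0.25,0.25)$ at $c$. UniVer accepts $bc$ with probability $0.10$ and has expected length $1.32$. The optimal values are $0.18$ and $1.40$.

The tree contains $bc$ with probability $1/4$. On that tree, FrontVer computes the following values.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$v_t$ & $r$ & $a$ & $b$ & $ba$ & $bc$\\
\midrule
$L(v_t)$ & 1 & 0.6 & 0.4 & 0.02 & 0.72\\
$B(v_t)$ & 0 & 0.4 & 0 & 0.38 & 0\\
$G_t$ & 1&1&1&1&1\\
$|\rho_{t+1}|$ & 0&0.6&0&0.02&0.72\\
$\beta_{t+1}$ & 0&1&0&$1/31$&0.72\\
\bottomrule
\end{tabular}
\end{center}
It therefore accepts $bc$ with overall probability $0.72/4=0.18$. UniVer$^+$ enters $b$ with $R_b=0.4$ and $\tilde p_b=1$. It finds $\gamma_b(c)=0.16$ and raises the reach to $0.72$, which gives the same value. Both verifiers attain $1.40$.

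\section{Gap to the Linear Relaxation}\label{app:lp}

Weng et al.~\cite{univer} bound $\OPT$ from above by a linear program. Its feasible points are the nonnegative measures on pairs $(T,(V,y))$ with $V\in T$ whose $T$-marginal is at most the draft law and whose completed output is at most the target law. Because these constraints are inequalities, a feasible point need not extend to a lossless verifier.

For example, take a chain whose first token is $b$ with draft probability $s$ and target probability $1$. After $b$, let the token $a$ have draft probability $1$ and target probability $s$. From then on both models emit $a$. The program can put mass $s$ on accepting all of $ba\cdots a$. By Lemma~\ref{lem:constraints} below, every lossless verifier has $\Pr[N\ge2]\le s^2$. This is why we compare with $\OPT$ itself. FrontVer nevertheless achieves the best possible order against the relaxation as well.

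\begin{proposition}\label{prop:lp}
For any slot drafter and target, if a feasible point gives mass $s$ to outputs with $|V|\ge d$, then $\Pr[N_{\FV}\ge d]\ge 3s^2/40$.
\end{proposition}

\section{Proofs of the Theorems}\label{app:proofs}

\paragraph{Notation.}
For a string $v$, let $[v]$ be the law on $\Sigma^{D+1}$ obtained by extending $v$ with the target, so that $[v]=\sum_x\M_b(x\mid v)[vx]$ when $|v|\le D$. For a measure $\mu$ on outputs, put $[\mu]=\sum_{u,x}\mu(u,x)[ux]$. A verifier is lossless exactly when its output law $\mu$ satisfies $[\mu]=[r]$.

\subsection{Losslessness of FrontVer}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
Reveal the tree in pre-order, and let $\Hist_t$ be the history up to $v_t$. Set $\mu_t=0$ for $t>n$ and $\rho_t=0$ for $t>n+1$. The number $n$ is bounded, so all sums below may run to a fixed horizon. The history $\Hist_{t-1}$ determines whether a slot remains and, if so, which slot is next. It therefore determines $\rho_t$ and $\beta_t$.

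\emph{Step 1: the output law is $\E\sum_t\rho_t$.}
Let $\sigma_t$ be the output law, given $T$, of the backward scan started at $t$. Let $\sigma_0$ be a point mass on a failure symbol. Then $\sigma_t$ is determined by $\Hist_{t-1}$, and the definition of $\beta_t$ gives
\[
(1-|\mu_{t-1}|+|\rho_t|)\,\sigma_t=\rho_t+(1-|\mu_{t-1}|)\,\sigma_{t-1}.
\]
We have $\E[1-|\mu_t|\mid\Hist_{t-1}]=1-|\mu_{t-1}|+|\rho_t|$, by \eqref{eq:rhomass} for $t\le n$ and by definition for $t>n$. Hence
\[
\E\bigl[(1-|\mu_t|)\sigma_t\bigm|\Hist_{t-1}\bigr]=\rho_t+(1-|\mu_{t-1}|)\sigma_{t-1}.
\]
Since $|\mu_0|=1$ and $\mu_t$ is eventually zero, telescoping proves the claim. In particular, the scan never fails.

\emph{Step 2: losslessness.}
Suppose the next slot is slot $i$ of $z$, and condition on $\Hist_{t-1}$. A pair $(u,x)$ that stays on the frontier has expected new mass $L(u)\M_b(x\mid u)\kappa_t(u,x)$. For $x\in\Sigma_{z,i}$, the new pairs $(zx,\cdot)$ appear with probability $q_{z,i}(x)$. Their expected contribution to $[\mu_t]$ is
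\[
q_{z,i}(x)\,\frac{L(zx)}{G_t^x}\,[zx]=L(z)\M_b(x\mid z)\,\kappa_t(z,x)\,[zx].
\]
All other pairs leave the frontier and have $\kappa_t=0$. Thus
\begin{equation}\label{eq:conserve}
\E\bigl[[\mu_t]\bigm|\Hist_{t-1}\bigr]=[\mu_{t-1}]-[\rho_t].
\end{equation}
This also holds for $t>n$. Telescoping gives $\E\sum_t[\rho_t]=[\mu_0]=[r]$.

\emph{Step 3: acceptance probabilities.}
Let $O_v=\{(u,x):u\succeq v\}$. If $v\notin T$, no residual charges $O_v$. If $v=v_\tau$, then $\rho_t(O_v)=0$ for $t\le\tau$, and $\mu_\tau(O_v)=L(v)/G(v)$. After time $\tau$, a newly drawn node extends $v$ if and only if its parent does. The pair-by-pair computation of Step~2 therefore gives
\[
\E[\mu_t(O_v)\mid\Hist_{t-1}]=\mu_{t-1}(O_v)-\rho_t(O_v)\qquad\text{on }\{t>\tau\}.
\]
Telescoping and using Step~1 yields $A_{\FV}(v)=\E[\one_{v\in T}L(v)/G(v)]$, which is \eqref{eq:exact}.
\end{proof}

\subsection{Global Near-Optimality of FrontVer}

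An \emph{antichain} is a set of strings none of which is a proper prefix of another.

\begin{lemma}[Necessary Constraints, cf.~\cite{gbv}]\label{lem:constraints}
The acceptance probabilities $A$ of any lossless verifier satisfy:
\begin{enumerate}
\item[(i)] $A(vx)\le A(v)\M_b(x\mid v)$ for all $vx\in\U$;
\item[(ii)] $\sum_{v\in S}A(v)\le\Pr[T\cap S\ne\emptyset]$ for every antichain $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The event $\{v\preceq Y,\ v\not\preceq V\}$ has probability $P(v)-A(v)$. On this event $|Vy|\le|v|$, so the token of $Y$ following $v$ is a fresh target sample. Hence $P(vx)-A(vx)\ge(P(v)-A(v))\M_b(x\mid v)$, which is (i). For (ii), the events $\{v\preceq V\}$ with $v\in S$ are disjoint, and each implies $T\cap S\neq\emptyset$.
\end{proof}

Call $f:\U\to[0,\infty)$ \emph{admissible} if
\[
q_{v,i}(x)f(vx)\le f(v)\M_b(x\mid v)\qquad\text{for all }v\in\U\text{ and }x\in\Sigma_{v,i}.
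\]
The function $L$ is admissible. By Lemma~\ref{lem:constraints}(i), so is $A/Q$ for every lossless verifier. Define $B_f$ and $W_f$ by \eqref{eq:load} with $f$ in place of $L$, and define the \emph{congestion}
\[
J_f(v)=\max_{u\preceq v}W_f(u).
\]
Let $\bar B_f,\bar W_f,\bar J_f$ be the same quantities with the order of the slots reversed at every node. Directly from \eqref{eq:load},
\begin{equation}\label{eq:parent}
B_f(vx)\le W_f(v).
\end{equation}

\begin{lemma}[Maximal Inequality]\label{lem:max}
For admissible $f$, $v\in\U$ and $\lambda>0$,
\[
\Pr\bigl[\exists u\in T:\ u\succeq v,\ W_f(u)-B_f(v)>\lambda\bigm| v\in T\bigr]\le f(v)/\lambda .
\]
The same holds for $\bar W_f$ and $\bar B_f$.
\end{lemma}

\begin{proof}
Reveal the subtree of $v$ in pre-order as $u_0=v,u_1,\dots$. Let $M_k=W_f(u_k)-B_f(v)$, with $M_k=0$ after the subtree is exhausted. Give slot $i$ of a node $z$ the load $f(z)\M_b(\Sigma_{z,i}\mid z)$. Then $M_k$ equals $f(u_k)$ plus the loads of the unopened slots at the nodes $z$ with $v\preceq z\prec u_k$.

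To pass to $M_{k+1}$, first replace $f(u_k)$ by the total load of the slots of $u_k$. This does not increase the sum, because their supports are disjoint. Then, if a slot remains, replace the load of the next slot by the value of $f$ at the child it draws. By admissibility, this does not increase the conditional mean. So $(M_k)$ is a nonnegative supermartingale with $M_0=f(v)$, and Ville's inequality gives $\Pr[\max_kM_k>\lambda]\le M_0/\lambda$. The slots are independent, so the argument also applies in the reverse order.
\end{proof}

\begin{lemma}[Acceptance of One Path]\label{lem:path}
For every $v\in\U$,
\[
A_{\FV}(v)\ge\frac{P(v)}{\frac43J_L(v)+2\bar J_L(v)}.
\]
\end{lemma}

\begin{proof}
Condition on $v\in T$, and abbreviate $J=J_L(v)\ge 1$ and $\bar J=\bar J_L(v)\ge 1$. Every prefix of $v$ has $W\le J$. Any other node that precedes $v$ in pre-order lies in the subtree of a child $zx$, where $z\prec v$ and $x$ is drawn in a slot $i$ earlier than the one leading to $v$. The conditioning affects neither this slot nor its subtree. Also, $B(zx)\le W(z)\le J$ by \eqref{eq:parent}. Lemma~\ref{lem:max} and a union bound over these slots give
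\[
\Pr[G(v)>J+\lambda\mid v\in T]\le\sum_{(z,i)}\sum_{x\in\Sigma_{z,i}}q_{z,i}(x)\frac{L(zx)}{\lambda}=\frac{\bar B_L(v)}\lambda\le\frac{\bar J}\lambda .
\]
Thus $G(v)$ is stochastically dominated by $J+\bar J/\eta$, where $\eta$ is uniform on $(0,1)$. By Cauchy--Schwarz,
\[
\E\Bigl[\frac1{G(v)}\Bigm|v\in T\Bigr]\ge\int_0^1\frac{\eta\,d\eta}{J\eta+\bar J}\ge\frac{\bigl(\int_0^1\eta\,d\eta\bigr)^2}{\int_0^1\eta(J\eta+\bar J)\,d\eta}=\frac1{\frac43J+2\bar J}.
\]
Now apply \eqref{eq:exact}.
\end{proof}

The next lemma is the central one. It concerns an arbitrary verifier and the node that this verifier selects.

\begin{lemma}[Exponential Tail of Congestion]\label{lem:tail}
Let $\mathscr B$ be lossless, let $V$ be its output node, and put $f=A_{\mathscr B}/Q$. For every $\ell\ge0$,
\[
\Pr[J_f(V)>2+e\ell]\le e^{-\ell}\,\Pr[N_{\mathscr B}\ge1].
\]
The same holds for $\bar J_f$.
\end{lemma}

\begin{proof}
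Fix $\lambda>0$. Let $S_0$ be the set of nodes of $\U$ at depth one. For $j\ge1$, let $S_j$ be the set of prefix-minimal nodes $u\in\U$ with $W_f(u)>1+j\lambda$. Each $S_j$ is an antichain, and none contains the root, since $W_f(r)=1$. Every node of $S_{j+1}$ has exactly one prefix in $S_j$, possibly itself.

Let $v\in S_j$ with $j\ge0$. Its parent has $W_f\le1+j\lambda$, so $B_f(v)\le1+j\lambda$ by \eqref{eq:parent}. Hence every $u\in S_{j+1}$ with $u\succeq v$ satisfies $W_f(u)-B_f(v)>\lambda$. Lemma~\ref{lem:constraints}(ii) and Lemma~\ref{lem:max} give
\[
\sum_{u\in S_{j+1},\,u\succeq v}A_{\mathscr B}(u)\ \le\ Q(v)\,\frac{f(v)}\lambda\ =\ \frac{A_{\mathscr B}(v)}\lambda .
\]
Summing over $v$ and iterating, we obtain, for every $j\ge1$,
\begin{equation}\label{eq:iterate}
\Pr[J_f(V)>1+j\lambda]=\sum_{u\in S_j}A_{\mathscr B}(u)\le\lambda^{-j}\,\Pr[N_{\mathscr B}\ge1].
\end{equation}

Choose an integer $j\ge1$ with $j-1\le\ell\le j$, and put $\lambda=e^{\ell/j}$. It remains to check that $je^{\ell/j}-e\ell\le1$. The left side is nonincreasing in $\ell$ on $[j-1,j]$. At $\ell=j-1$ it equals $e(je^{-1/j}-j+1)$. This is $1$ for $j=1$. For $j\ge2$ it is at most $e/(2j)<1$, because $e^{-x}\le1-x+x^2/2$ for $x\geq0$. Reversing the slots proves the claim for $\bar J_f$.
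\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $f=A_{\mathscr B}/Q$ and $\Lambda=\frac43J_f+2\bar J_f$.

\emph{Step 1: comparison at each prefix.}
Let $A_{\mathscr B}(v)>0$ and set $\theta=A_{\mathscr B}(v)/P(v)$. By Lemma~\ref{lem:constraints}(i), the ratio $A_{\mathscr B}/P$ is nonincreasing along the path to $v$. Hence $\theta L(u)\le f(u)$ for all $u\preceq v$. The congestions at $v$ are monotone and homogeneous in the values along this path, so $\theta J_L(v)\le J_f(v)$ and $\theta\bar J_L(v)\le\bar J_f(v)$. Lemma~\ref{lem:path} now gives
\begin{equation}\label{eq:pointwise}
A_{\FV}(v)\ge A_{\mathscr B}(v)/\Lambda(v).
\end{equation}
This is trivially true when $A_{\mathscr B}(v)=0$ as well.

\emph{Step 2: averaging.}
Let $V$ be the output node of $\mathscr B$. Since $\Lambda$ is nondecreasing along paths, \eqref{eq:pointwise} implies
\[
\E\Phi_{\FV}\ge\E\sum_{u\preceq V}\frac{g(u)}{\Lambda(u)}\ge\E\frac{\Phi_{\mathscr B}}{\Lambda(V)}.
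\]
Write $\E'$ for expectation conditioned on $N_{\mathscr B}\ge1$, and put $\phi=\Phi_{\mathscr B}/\E'\Phi_{\mathscr B}$. Because $g(r)=0$, we have $\E'\phi=1$ and $\E'\phi^2=\chi$. In particular $\chi\geq1$. Jensen's inequality for the probability measure with density $\phi$ gives
\[
\E\Phi_{\FV}\ge\E\Phi_{\mathscr B}\cdot\E'\frac{\phi}{\Lambda(V)}\ge\frac{\E\Phi_{\mathscr B}}{\E'[\phi\Lambda(V)]}.
\]
Let $\xi=(J_f(V)-2)/e$. By Lemma~\ref{lem:tail}, its conditional tail at $\ell\ge0$ is at most $e^{-\ell}$. Thus $\E'[(\xi-\ln\chi)_+^2]\le2/\chi$, and Cauchy--Schwarz gives
\[
\E'[\phi\xi]\le\ln\chi+\E'[\phi\,(\xi-\ln\chi)_+]\le\ln\chi+\sqrt2 .
\]
The same bound holds with $\bar J_f$ in place of $J_f$. Therefore
\[
\E'[\phi\Lambda(V)]\le\tfrac{10}3\bigl(2+e\sqrt2+e\ln\chi\bigr)\le20+10\ln\chi,
\]
which proves \eqref{eq:main}.

\emph{Step 3: the two consequences.}
For \eqref{eq:length}, we may assume $\OPT>0$. Take $g=1$ off the root, and let $\mathscr B$ be optimal. Then $\E[N_{\mathscr B}^2]\le D\cdot\OPT$ and $\Pr[N_{\mathscr B}\ge1]\le\min\{1,\OPT\}$, so $\chi\le D/\max\{1,\OPT\}$. For \eqref{eq:depth}, let $g$ be the indicator of depth $d$. Then $\chi\le1/s$.
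\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Tag each drafted token with its index among its siblings. This makes the supports of the slots disjoint. At depth $k$, let the tagged target give $(x,i)$ probability $\M_b(x\mid v)/m_k$ for $1\le i\le m_k$, where $v$ is the prefix with its tags erased and $m_D=1$. Running FrontVer on this instance and erasing the tags gives a lossless on-tree verifier.

It suffices to show that every lossless $\mathscr B$ for the original instance has a lossless tagged version with the same law of untagged outputs. Apply a uniformly random automorphism $\pi$ of the tree shape to the drafted tree. The permuted tree has the original law and is independent of $\pi$. Run $\mathscr B$ on it, choose the first position carrying the accepted string, and map that position back by $\pi^{-1}$. Automorphisms act transitively on each level. Hence, given the untagged output, the resulting position is uniform on its level, so its tags are independent and uniform. Give the extra token an independent uniform tag. The completed output then has the tagged target law, and Theorem~\ref{thm:main} applies.
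\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The root and all sampled nodes have $B=0$, and hence $W=L$. A deterministic child of $z$ has $L\le W\le L(z)$. Thus $G(v)=\max_{u\preceq v}L(u)$, and \eqref{eq:exact} gives $A_{\FV}(v)=P(v)/\max_{u\preceq v}L(u)$. If $P(v)=0$, no lossless verifier accepts $v$. Otherwise, Lemma~\ref{lem:constraints} gives $A(v)/P(v)\le A(u)/P(u)\le1/L(u)$ for every $u\preceq v$ and every lossless verifier.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
For $|v|=d$, let $\nu(v)$ be the mass that the feasible point gives to $\{V\succeq v\}$. Its constraints imply $\nu(v)\le P(v)$ and $\nu(S)\le\Pr[T\cap S\ne\emptyset]$ for every set $S$ of nodes at depth $d$. Put $K=\max\{J_L,\bar J_L\}$. Lemma~\ref{lem:max}, applied at the root in both orders, gives $\nu(K>\lambda)\le2/\lambda$. By Lemma~\ref{lem:path},
\[
\Pr[N_{\FV}\ge d]\ge\frac3{10}\sum_{|v|=d}\frac{\nu(v)}{K(v)}\ge\frac3{10}\int_0^{s/2}(s-2z)\,dz=\frac{3s^2}{40}.\qedhere
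\]
\end{proof}

\subsection{Lower Bounds}

Both constructions use $\Sigma=\{a_1,\dots,a_{m-1},b,c,\dagger\}$, and we write $a=a_1$. At every prefix, the draft model gives probability $1/m$ to each $a_i$, $(1-\varepsilon)/m$ to $b$, $\varepsilon/m$ to $c$, and zero to $\dagger$. The deterministic children are therefore $a_1,\dots,a_{m-1}$, in this order. The sampled child is $c$ with probability $\varepsilon$ and $b$ otherwise.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\varepsilon=1/2$.

\emph{Step 1: a base target.}
At even depths below $2h$, the target gives $(a,b,c)$ probabilities $(\frac12,\frac14,\frac14)$. At odd depths below $2h$, it emits $b$. From depth $2h$ on, it emits $\dagger$. Its first $2h$ tokens lie in $S=\{ab,bb,cb\}^h$. A prefix $u$ of a string in $S$ has $P(u)=Q(u)$ if $|u|$ is even and $P(u)=Q(u)/2$ if $|u|$ is odd. Each string in $S$ has $P\ge4^{-h}$.

Let $z_k$ be the probability that $T$ meets $\{ab,bb,cb\}^k$. The child $a$ and the sampled child each draw $b$ independently with probability $1/2$. Hence $z_0=1$ and $z_{k+1}=1-(1-z_k/2)^2=z_k(1-z_k/4)$. It follows that $1/z_{k+1}\ge1/z_k+1/4$, so $z_h\le4/h$.

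Run $\mathscr A$ on the base target. The events $\{v\in T,\ v\preceq Y\}$ with $v\in S$ are disjoint, and their total probability is at most $z_h$. Since $\sum_{v\in S}P(v)=1$, some $v\in S$ satisfies
\begin{equation}\label{eq:neglected}
\Pr[v\in T,\ v\preceq Y]\le 4s/h,\qquad\text{where } s=P(v)\ge4^{-h}.
\end{equation}

\emph{Step 2: make this path valuable.}
Change the target rows at $v$ and at all its extensions to point masses on $a$. When $v\notin T$, the input of $\mathscr A$ is unchanged. Given the output, the probability that $v\preceq Y$ depends only on rows at proper prefixes of $v$. Thus $\Pr[v\notin T,\ v\preceq Y]$ is unchanged. By losslessness, $\Pr[v\preceq Y]=s$ under both targets. Subtracting shows that \eqref{eq:neglected} also holds for the new target.

Under the new target, every string in $S\setminus\{v\}$ is followed by $\dagger$, which is never drafted. So $N_{\mathscr A}>2h$ almost surely implies $v\in T$ and $v\preceq Y$. Since $sD\ge h^2$,
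\[
\E N_{\mathscr A}\le2h+\frac{4sD}h\le\frac{6sD}h .
\]

\emph{Step 3: $\OPT\ge sD$.}
Let $v^+=va\cdots a$ have length $D$. Every prefix $u$ of $v^+$ satisfies $s\le P(u)\le Q(u)$. Let $K_T$ be the length of the longest prefix of $v^+$ in $T$. For a target sample $Y'$, let $K_{Y'}$ be the length of its longest common prefix with $v^+$. Then $K_T$ stochastically dominates $K_{Y'}$, so we can couple $T$ and $Y'$ with $K_{Y'}\le K_T$. Output the first $K_{Y'}$ tokens of $Y'$ as the node and the next one as the extra token. This verifier is lossless, because $K_{Y'}+1$ is a stopping time for the sequence $Y'$. Its expected length is $\sum_{r\prec u\preceq v^+}P(u)\ge sD$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
Take $\varepsilon=D^{-1/2}$. Let the target emit $acaa\cdots$ with probability $\varepsilon$, and $b{\dagger}{\dagger}\cdots$ otherwise. Then \eqref{eq:alpha} gives $\alpha_r^*(1)=\varepsilon+(1-\varepsilon)=1$.

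A lossless verifier with $\Pr[N\ge1]=1$ has $A(b)=1-\varepsilon=Q(b)$. It must therefore accept $b$ whenever $b\in T$. It can accept two or more tokens only if $b\notin T$ and $ac\in T$, an event of probability $\varepsilon^2$. Hence $\E N\le1+\varepsilon^2D=2$.

FrontVer reads the subtree of $a$ first, and $B(a)=1-\varepsilon$. In this subtree, $L$ vanishes off the path $acaa\cdots$. On the path, $L\le1$ and the target rows are point masses. A node $u$ on the path therefore has $W(u)=L(u)+B(a)\le2$. A node $u$ that leaves the path at $z$ has $W(u)\le L(z)+B(a)\le2$. So $G\le2$ throughout the subtree. By \eqref{eq:exact}, each of the $D$ non-root nodes of the path is accepted with probability at least $\varepsilon/2$. Thus $\E N_{\FV}\ge\varepsilon D/2=\sqrt D/2$.
\end{proof}

\subsection{Superiority of UniVer$^+$ over UniVer}

\begin{proof}[Proof of Theorem~\ref{thm:plus}]
We first record two identities for \eqref{eq:uni}, with $\tilde p_v$ fixed. We have $\E[1-p_v(X)]=Z_v$. If $d_v(x)>0$, then $1-p_v(X)=0$ on the event $X=x$. Therefore
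\begin{equation}\label{eq:uni-id}
\E[p_v(x)\one_{X\ne x}]=d_v(x),\qquad \E[p_v(x)]=\tilde p_v\M_b(x\mid v).
\end{equation}

For a fixed tree, the successive values of $R$ are deterministic and lie in $[0,1]$. Let $\delta$ be $1-R$ times the law of the current standby output, given the tree. A call $\textsc{Settle}(\beta,o')$ adds $R\beta$ times the law of $o'$ to $\delta$.

\emph{Claim.} Condition on the tokens sampled at all nodes preceding $v$ in pre-order. This fixes $R_v$, $\tilde p_v$ and the law $\sigma$ of $o_v$. The expected change of $\delta$ during $\textsc{Visit}(v)$ is a nonnegative measure $\zeta_v$, supported on $O_v=\{(u,x):u\succeq v\}$, with
\[
[\zeta_v]=R_v\tilde p_v\,[v].
\]
In particular, since $|\delta|=1-R$, the expected reach on exit is $R_v(1-\tilde p_v)$.

We use induction on the remaining depth. The claim is immediate at a leaf. At an internal node, put $R^X=R_v+\gamma_v(X)/q_v(X)$. Borrowing subtracts $(\gamma_v(X)/q_v(X))\sigma$ from $\delta$, which is $\sum_x\gamma_v(x)\sigma$ in expectation.

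Now condition on $X$. By induction, the expected reach on entering the child $vx_j$ is $R^X\prod_{i<j}(1-\tilde p_{vx_i})$. By \eqref{eq:hazard}, the visit to this child adds in expectation a nonnegative measure on $O_{vx_j}$ with completion $R^Xp_v(x_j)[vx_j]$. Likewise, the final \textsc{Settle} adds expected mass $R^Xp_v(x)$ for each $x\notin\mathcal C(v)$. A fraction $\gamma_v(x)/(R_vd_v(x))$ of this mass is distributed as $\sigma$, and the rest goes to $(v,x)$.

If $R^X>R_v$, then $d_v(X)>0$, so $p_v(X)=1$ and all other $p_v(x)$ vanish. In every case, therefore,
\begin{equation}\label{eq:borrow}
R^Xp_v(x)=R_vp_v(x)+\one_{X=x}\,\gamma_v(x)/q_v(x).
\end{equation}
Average over $X$, noting that $\gamma_v=0$ on $H_v$. By \eqref{eq:uni-id} and \eqref{eq:borrow}, the mass diverted from $(v,x)$ to $\sigma$ is exactly $\gamma_v(x)$. The terms in $\sigma$ thus cancel, and what remains is nonnegative and supported on $O_v$. The coefficient of $[vx]$ in its completion is $R_v\E[p_v(x)]+\gamma_v(x)-\gamma_v(x)=R_v\tilde p_v\M_b(x\mid v)$. This proves the claim.

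\emph{Losslessness.}
At the root, $\delta$ starts at zero and $R_r=\tilde p_r=1$. The final reach is nonnegative with mean zero, so it is zero. The output law is therefore $\zeta_r$, and $[\zeta_r]=[r]$.

\emph{Domination.}
Let $v\ne r$. Until $v$ is visited, $\delta(O_v)=0$, and the visit adds $R_v\tilde p_v$ in expectation. The remaining execution consists of complete visits to disjoint subtrees and of \textsc{Settle} calls at proper ancestors $z$ of $v$. The visits preserve $\E\delta(O_v)$, by the claim. The \textsc{Settle} calls add mass only on outputs $(z,x)$ or on standby outputs saved before $v$ was visited. Hence
\begin{equation}\label{eq:plus-accept}
A_{\mathrm{UniVer}^+}(v)=\E[\one_{v\in T}R_v\tilde p_v].
\end{equation}
Condition on the tokens sampled at the proper ancestors of $v$, with $v\in T$. Let $I(v)$ consist of the earlier siblings of $v$ and of its ancestors. The conditioning fixes $\tilde p_v$ and all $\tilde p_u$ with $u\in I(v)$, and it does not affect the subtrees of those nodes. Before $v$ is entered, each visit to a node $u\in I(v)$ multiplies the expected reach by $1-\tilde p_u$. Borrowing at an ancestor can only increase it. Therefore
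\[
A_{\mathrm{UniVer}^+}(v)\ge\E\Bigl[\one_{v\in T}\,\tilde p_v\prod_{u\in I(v)}(1-\tilde p_u)\Bigr].
\]
With all $\gamma$ set to zero, the same argument holds with equality. The right side is thus $A_{\mathrm{UniVer}}(v)$.

\emph{Acceptance of the children.}
By \eqref{eq:uni-id} and \eqref{eq:borrow}, the deterministic children of $v$ receive expected mass $R_v\tilde p_v\M_b(H_v\mid v)$. As a sampled child, the token $x$ receives
\[
R_v\min\{\tilde p_v\M_b(x\mid v),q_v(x)\}+\gamma_v(x)=\min\{R_v\tilde p_v\M_b(x\mid v),\,q_v(x)\}.
\]
These masses sum to $\alpha_v^*(R_v\tilde p_v)$. Applying \eqref{eq:plus-accept} to the children completes the proof.
\end{proof}

\end{document}
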